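\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A short proof for supporting halfspace algorithms]{A short proof of
the fast convergence of supporting halfspace algorithms for the convex
intersection and inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang showed that the supporting halfspace and quadratic programming
algorithm for intersecting convex sets reduces the error superlinearly
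whenever a new halfspace and a stored one have normals within an explicit
angle, and quadratically under a second order condition. We give a short,
self-contained proof with the same angle. It consists of one compactness
lemma, used twice, and the Cauchy--Schwarz inequality. The proof needs no
condition on the directions of the steps, and it needs only the local metric
inequality in place of a constraint qualification. The same argument gives
the companion theorem for a convex inequality.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two feasibility problems are treated here. Given closed convex sets
$K_1,\dots,K_r$ in $\R^n$, the \emph{Set Intersection Problem} is
\begin{equation}
\text{(SIP):}\quad\text{Find }x\in K:=K_1\cap\dots\cap K_r.
\end{equation}
Given a convex function $f:\R^n\to\R$, the \emph{Convex Inequality Problem} is
\begin{equation}
\text{(CIP):}\quad\text{Find }x\text{ with }f(x)\le0.
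\end{equation}
Both are assumed to have solutions, and neither is assumed to be smooth.

Projecting an exterior point onto $K_l$ reveals a halfspace that contains
$K$. The supporting halfspace and quadratic programming (SHQP) algorithm of
Pang \cite{Pan15a} stores such halfspaces and moves to a point in their
intersection. For smooth inequalities, this approach goes back to
Garc\'ia-Palomares \cite{GP98}. The survey \cite{BB96} covers projection
methods in general.

Our subject is the main theorem of \cite{Pan14}, Theorem 3.10 there. Suppose
the iterates $x_i$ converge to $\bar x$, and let $\bar\kappa$ be a constant
for the local metric inequality at $\bar x$. The theorem compares the normal
obtained at $x_k$ from the farthest set with a stored normal obtained at
$x_j$. If their angle is at most a fixed
$\bar\alpha<\sin^{-1}(1/\bar\kappa)$, then
$\|x_k-\bar x\|=o(\|x_j-\bar x\|)$. Under a second order condition the bound
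is $O(\|x_j-\bar x\|^2)$.

The proof in \cite{Pan14} has four parts.
\begin{enumerate}
\item[(i)] The directions of $x_i-\bar x$ approach the normal cone
$N_K(\bar x)$.
\item[(ii)] Consequently $d(x_i,K)/\|x_i-\bar x\|\to1$.
\item[(iii)] A hyperplane supporting $K_l$ at $z$ passes within
$o(\|z-\bar x\|)$ of $\bar x$.
\item[(iv)] The points involved are projected onto the plane spanned by the
two normals, where a trigonometric argument finishes the proof.
\end{enumerate}
The first three are imported from \cite{Pan15a}. Part (i) is the laborious
one, and its proof uses both a constraint qualification and a condition on
the direction of each step.

Later work shortens two of these parts. Bauschke, Krishan Lal and Wang
\cite[Theorem 3.1]{BKW21}, extending a result of Rockafellar on the proximal
point algorithm \cite[Theorem 2.3]{Roc21}, derived (i) from Fej\'er
monotonicity alone. Pang gave a short proof of (iii) in
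\cite[Theorem 4.1]{Pan15b}. For smooth sets there are further proofs of
superlinear convergence, in \cite[Theorem 4.5]{Pan15b} and
\cite[Theorem 2.12]{BBG25}. In that setting the angle between the relevant
normals tends to zero, so a bound such as $\|x_i-\bar x\|\le2d(x_i,K)$
\cite[Proposition 2.3]{BBG25} can stand in for (ii). In our argument, that
bound would only reach angles below $\sin^{-1}(1/(2\bar\kappa))$.

\subsection{Contributions of this paper}

We observe that (ii) and (iii) are two instances of one fact about an
arbitrary subset of $\R^n$, Lemma~\ref{lem:key}. Applied to the perpendicular
bisector of $\bar x$ and $x_k$, it gives (ii). Applied to a supporting
hyperplane, it gives (iii). Part (i) is then not needed, and part (iv) is
replaced by the one-line inequality \eqref{eq:tilt}. The resulting proof of
Theorem~\ref{thm:SIP} uses no calculus or semicontinuity of normal cones and
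no plane geometry.

Theorem~\ref{thm:SIP} contains both parts of \cite[Theorem 3.10]{Pan14}, with
the full range of angles and under weaker hypotheses; see
Remark~\ref{rem:compare}. In Section~\ref{sec:CIP} the same argument proves
the corresponding result for the CIP, \cite[Theorem 4.4]{Pan14}.

The ingredients have precedents. The proof of Lemma~\ref{lem:key} joins the
passage to a cluster point in \cite[Lemma 2.3]{BKW21} to the splitting of an
inner product in \cite[Theorem 4.1]{Pan15b}. The bisector inequality
\eqref{eq:bisector} is \cite[(3.8)]{BKW21}, and Lemma~\ref{lem:dist} can also
be deduced from the main result of that paper. What we add is the common
lemma and the short route from it to the two theorems. No result from these
papers is assumed.

\subsection{Notation}

We write $d(x,C)$ for the distance from $x$ to a set $C$, and
$\angle(a,a')\in[0,\pi]$ for the angle between nonzero vectors. The
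subdifferential of $f$ at $x$ is $\partial f(x)$. For a nonempty closed convex
set $C$, the projection onto $C$ is $P_C$, and the normal cone at $z\in C$ is
\[
N_C(z):=\{v:\ip{v}{c-z}\le0\text{ for all }c\in C\}.
\]
We use two properties of projections: $x-P_C(x)\in N_C(P_C(x))$, and
$\|P_C(x)\|\le\|x\|$ when $0\in C$.

\section{Preliminary results}

We begin with the lemma on which the paper rests.

\begin{lem}\label{lem:key}
(Halfspaces with boundary near the origin) Let $C\subset\R^n$ and
$\epsilon>0$. There is a $\delta>0$ such that for every unit vector $v$,
\[
\ip{v}{c}\le\delta\ \text{ for all }c\in C
\quad\Longrightarrow\quad
\ip{v}{c}\le\epsilon\|c\|\ \text{ for all }c\in C.
\]
\end{lem}

\begin{proof}
If not, there are unit vectors $v_m$ and points $c_m\in C$ with
$\ip{v_m}{\cdot}\le1/m$ on $C$ and $\ip{v_m}{c_m}>\epsilon\|c_m\|$. Along a
subsequence $v_m\to v$, and then $\ip{v}{\cdot}\le0$ on $C$. Hence
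\[
\epsilon\|c_m\|<\ip{v_m-v}{c_m}\le\|v_m-v\|\,\|c_m\|,
\]
which is impossible once $\|v_m-v\|\le\epsilon$.
\end{proof}

\begin{defn}
(Fej\'er monotonicity) A sequence $\{x_i\}$ is \emph{Fej\'er monotone} with
respect to $K$ if $\|x_i-c\|$ is nonincreasing in $i$ for each $c\in K$.
\end{defn}

If such a sequence has a term $x_i\in K$, then the choice $c=x_i$ shows that
it is constant from there on. So when its convergence is not finite, no term
lies in $K$.

\begin{lem}\label{lem:dist}
(Distance to the set and to the limit) Let $\{x_i\}$ be Fej\'er monotone with
respect to a closed convex set $K\subset\R^n$, and suppose $x_i\to0\in K$.
For every $\epsilon>0$, we have $d(x_k,K)\ge(1-\epsilon)\|x_k\|$ for all
large $k$.
\end{lem}

\begin{proof}
We may assume $x_k\ne0$. Put $w:=x_k/\|x_k\|$. For $c\in K$ we have
$\|c\|=\lim_i\|x_i-c\|\le\|x_k-c\|$, and squaring gives
\begin{equation}\label{eq:bisector}
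\ip{w}{c}\le\tfrac12\|x_k\|\quad\text{for all }c\in K.
\end{equation}
For large $k$, Lemma~\ref{lem:key} therefore gives
$\ip{w}{P_K(x_k)}\le\epsilon\|P_K(x_k)\|\le\epsilon\|x_k\|$. Thus
$d(x_k,K)\ge\ip{w}{x_k-P_K(x_k)}\ge(1-\epsilon)\|x_k\|$.
\end{proof}

Finally, let $u$ and $v$ be unit vectors at an angle
$\alpha\le\bar\alpha\le\pi/2$, so that $\|v-(\cos\alpha)u\|=\sin\alpha$. If
$\ip{u}{x}\le b$ and $b\ge0$, then by Cauchy--Schwarz,
\begin{equation}\label{eq:tilt}
\ip{v}{x}=(\cos\alpha)\ip{u}{x}+\ip{v-(\cos\alpha)u}{x}
\le b+(\sin\bar\alpha)\|x\|.
\end{equation}

\section{Convergence rates for the SIP}

The following is \cite[Algorithm 3.1]{Pan14} without its condition on the
direction of $x_i-x_{i+1}$. Every run of that algorithm is a run of this one.

\begin{algorithm}\label{alg:SIP}
(SHQP algorithm) Fix $x_0\in\R^n$ and a positive integer $\bar p$. For
$i=0,1,\dots$, do the following.

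\textbf{Step 1:} For $l=1,\dots,r$, put
\[
a_i^{(l)}:=x_i-P_{K_l}(x_i),\qquad
H_{(i,l)}:=\{x:\ip{a_i^{(l)}}{x-P_{K_l}(x_i)}\le0\}\supset K_l.
\]
Let $l_i^*$ be an index that maximizes $\|a_i^{(l)}\|=d(x_i,K_l)$.

\textbf{Step 2:} Select
$S_i\subset\{\max(i-\bar p,0),\dots,i\}\times\{1,\dots,r\}$, and take any
$x_{i+1}$ with
\begin{enumerate}
\item $x_{i+1}\in H_{(j,l)}$ for all $(j,l)\in S_i$, and
\item $\|x_{i+1}-c\|\le\|x_i-c\|$ for all $c\in K$.
\end{enumerate}
\end{algorithm}

The standard choice of $x_{i+1}$ is the projection of $x_i$ onto the
intersection of the selected halfspaces, which is found by a quadratic
program. The theorem involves two regularity properties.

\begin{defn}\label{def:SOSH}
(SOSH property, \cite[Definition 3.5]{Pan14}) A closed convex set $C$ has the
\emph{second order supporting hyperplane property} at $\bar x\in C$ if there
is an $M_0>0$ such that $\ip{u}{z-\bar x}\le M_0\|z-\bar x\|^2$ for all
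$z\in C$ near $\bar x$ and all unit vectors $u\in N_C(z)$.
\end{defn}

\begin{defn}
(Local metric inequality) The sets $K_1,\dots,K_r$ satisfy the \emph{local
metric inequality} at $\bar x\in K$ with constant $\bar\kappa$ if
\begin{equation}\label{eq:LMI}
d(x,K)\le\bar\kappa\max_{1\le l\le r}d(x,K_l)
\quad\text{for all }x\text{ near }\bar x.
\end{equation}
\end{defn}

Since $d(x,K_l)\le d(x,K)$, we have $\bar\kappa\ge1$ unless $\bar x$ is
interior to $K$. We come to the main result.

\begin{thm}\label{thm:SIP}
(Rates for the SIP) Let the iterates of Algorithm~\ref{alg:SIP} converge, not
finitely, to a point $\bar x\in K$ at which \eqref{eq:LMI} holds. Fix
$0\le\bar\alpha<\sin^{-1}(1/\bar\kappa)$. Call $(j,k)$ a \emph{matched pair}
if for some $l$,
\[
(j,l)\in S_{k-1},\qquad a_j^{(l)}\ne0,\qquad
\angle\big(a_j^{(l)},a_k^{(l_k^*)}\big)\le\bar\alpha.
\]

(a) For every $\epsilon>0$ there is an $I$ such that, for all matched pairs
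$(j,k)$ with $k>I$ and all $i\le j$,
\begin{equation}\label{eq:a}
\frac{\|x_k-\bar x\|}{\|x_i-\bar x\|}\le
\frac{\|x_k-\bar x\|}{\|x_j-\bar x\|}\le\epsilon.
\end{equation}

(b) If every $K_l$ has the SOSH property at $\bar x$, then there are $M$ and
$I$ such that, for all matched pairs $(j,k)$ with $k>I$ and all $i\le j$,
\begin{equation}\label{eq:b}
\frac{\|x_k-\bar x\|}{\|x_i-\bar x\|^2}\le
\frac{\|x_k-\bar x\|}{\|x_j-\bar x\|^2}<M.
\end{equation}
\end{thm}

\begin{proof}
The left inequalities hold by Fej\'er monotonicity. Translate so that
$\bar x=0$, and put $\sigma:=\frac12(1/\bar\kappa-\sin\bar\alpha)>0$.

Take a matched pair $(j,k)$ with its index $l$, and let $u$ and $v$ be the
unit vectors along $a_j^{(l)}$ and $a_k^{(l_k^*)}$. Put $z:=P_{K_l}(x_j)$ and
$b:=\ip{u}{z}$. The halfspace $H_{(j,l)}=\{x:\ip{u}{x}\le b\}$ contains $x_k$
and $K_l$. As $0\in K_l$,
\begin{equation}\label{eq:offset}
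0\le b\le\|z\|\le\|x_j\|.
\end{equation}
In the same way, $z':=P_{K_{l_k^*}}(x_k)$ satisfies $\ip{v}{z'}\ge0$, so
$d(x_k,K_{l_k^*})=\ip{v}{x_k-z'}\le\ip{v}{x_k}$. For large $k$,
Lemma~\ref{lem:dist}, \eqref{eq:LMI} and \eqref{eq:tilt} now give, in turn,
\[
\Big(\frac1{\bar\kappa}-\sigma\Big)\|x_k\|
\le\frac{d(x_k,K)}{\bar\kappa}
\le\ip{v}{x_k}
\le b+(\sin\bar\alpha)\|x_k\|.
\]
That is,
\begin{equation}\label{eq:main}
\sigma\|x_k\|\le b.
\end{equation}
It remains to bound $b$. Since $j\ge k-1-\bar p$, all the terms in
\eqref{eq:offset} tend to $0$ as $k\to\infty$, uniformly over matched pairs.

(a) We have $\ip{u}{\cdot}\le b$ on $K_l$, and there are only finitely many
sets $K_l$. So for large $k$, Lemma~\ref{lem:key} gives
$b=\ip{u}{z}\le\sigma\epsilon\|z\|\le\sigma\epsilon\|x_j\|$. With
\eqref{eq:main}, this is \eqref{eq:a}.

(b) Let $M_0$ be a common SOSH constant for the sets. Since
$u\in N_{K_l}(z)$, we have $b\le M_0\|z\|^2\le M_0\|x_j\|^2$ for large $k$.
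With \eqref{eq:main}, this is \eqref{eq:b} for any $M>M_0/\sigma$.
\end{proof}

The multiple-term rates of \cite[Corollary 3.11]{Pan14} follow, as they do
there, from the pigeonhole principle.

\begin{cor}\label{cor:pterm}
($\bar p$-term convergence) In Theorem~\ref{thm:SIP}, suppose that among any
$\bar p$ unit vectors in $\R^n$, some two form an angle of at most
$\bar\alpha$. Suppose also that $(j,l_j^*)\in S_i$ whenever
$\max(1,i-\bar p)\le j\le i$. Then
$\|x_{i+\bar p}-\bar x\|=o(\|x_i-\bar x\|)$. If every $K_l$ has the SOSH
property at $\bar x$, then $\|x_{i+\bar p}-\bar x\|=O(\|x_i-\bar x\|^2)$.
\end{cor}

\begin{proof}
The vectors $a_m^{(l_m^*)}$ with $i<m\le i+\bar p$ are nonzero, so two of them
give a matched pair $(j,k)$ with $i<j<k\le i+\bar p$. Apply
Theorem~\ref{thm:SIP}, and note that
$\|x_{i+\bar p}-\bar x\|\le\|x_k-\bar x\|$.
\end{proof}

\begin{rem}\label{rem:compare}
(Comparison with the original statement) Two points are implicit in
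\cite[Theorem 3.10]{Pan14} and explicit above. The angle requires
$a_j^{(l)}\ne0$. The left inequalities in \eqref{eq:a} and \eqref{eq:b} use
$i\le j$, and the proof in \cite{Pan14} takes $i<j$. The original also has
three hypotheses that we did not use: the condition on the directions of the
steps, a lower bound on $\bar p$, and the constraint qualification
\begin{equation}\label{eq:CQ}
v_l\in N_{K_l}(\bar x)\text{ and }v_1+\dots+v_r=0
\quad\Longrightarrow\quad v_1=\dots=v_r=0.
\end{equation}
It defines $\bar\kappa$ through the well-known fact that \eqref{eq:CQ} implies
\eqref{eq:LMI}. The converse fails, for example for two lines through the
origin of $\R^3$.
\end{rem}

The fact just mentioned is quoted without proof in \cite{Pan14}, and it plays
no part in the proof of Theorem~\ref{thm:SIP}. For completeness we include the
usual penalty argument.

\begin{lem}
(Existence of $\bar\kappa$) If \eqref{eq:CQ} holds at $\bar x\in K$, then
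\eqref{eq:LMI} holds for some $\bar\kappa$.
\end{lem}

\begin{proof}
Let $g(x):=(\sum_l d(x,K_l)^2)^{1/2}$. If no $\bar\kappa$ works, there are
points $z_m\to\bar x$ outside $K$ with $\eta_m:=2g(z_m)/d(z_m,K)\to0$. Let
$q_m$ minimize the coercive function $g+\eta_m\|\cdot-z_m\|$. Comparison with
the value at $z_m$ gives $\|q_m-z_m\|\le\frac12d(z_m,K)$, so $q_m\notin K$ and
$q_m\to\bar x$. Hence $g$ is differentiable at $q_m$, with
\[
\nabla g(q_m)=\sum_l v_{l,m},\qquad
v_{l,m}:=\frac{q_m-P_{K_l}(q_m)}{g(q_m)},\qquad \sum_l\|v_{l,m}\|^2=1,
\]
and minimality gives $\|\nabla g(q_m)\|\le\eta_m$. Along a subsequence,
$v_{l,m}\to v_l$ for each $l$. The $v_l$ sum to zero and are not all zero.
Passing to the limit in $\ip{v_{l,m}}{c-P_{K_l}(q_m)}\le0$ for $c\in K_l$
gives $v_l\in N_{K_l}(\bar x)$, contrary to \eqref{eq:CQ}.
\end{proof}

\section{Convergence rates for the CIP}\label{sec:CIP}

In this section $K:=\{x:f(x)\le0\}$. We state \cite[Algorithm 4.1]{Pan14},
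again without its condition on the directions of the steps.

\begin{algorithm}\label{alg:CIP}
(Subgradient algorithm) Fix $x_0\in\R^n$ and a positive integer $\bar p$. For
$i=0,1,\dots$, do the following.

\textbf{Step 1:} Take $y_i\in\partial f(x_i)$, and put
$H_i:=\{x:f(x_i)+\ip{y_i}{x-x_i}\le0\}\supset K$.

\textbf{Step 2:} Select $S_i\subset\{\max(i-\bar p,0),\dots,i\}$, and take any
$x_{i+1}\in\bigcap_{j\in S_i}H_j$ with $\|x_{i+1}-c\|\le\|x_i-c\|$ for all
$c\in K$.
\end{algorithm}

The function $f$ is \emph{strongly semismooth} at $\bar x$ if
$f(x)-f(\bar x)-\ip{y}{x-\bar x}=O(\|x-\bar x\|^2)$ as $x\to\bar x$, uniformly
in $y\in\partial f(x)$. We use two textbook facts about a finite convex
function \cite[Corollaries 24.5.1 and 23.7.1]{Roc70}.
\begin{enumerate}
\item[(F1)] As $x\to\bar x$, we have $d(y,\partial f(\bar x))\to0$ uniformly
in $y\in\partial f(x)$.
\item[(F2)] If $z$ does not minimize $f$, then every normal to
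$\{x:f(x)\le f(z)\}$ at $z$ is a nonnegative multiple of an element of
$\partial f(z)$.
\end{enumerate}

\begin{thm}\label{thm:CIP}
(Rates for the CIP) Let the iterates of Algorithm~\ref{alg:CIP} converge, not
finitely, to a point $\bar x$ with $f(\bar x)=0$ and
$0\notin\partial f(\bar x)$. Put $\gamma:=d(0,\partial f(\bar x))$ and
$L:=\max_{y\in\partial f(\bar x)}\|y\|$, and fix
$0\le\bar\alpha<\sin^{-1}(\gamma/L)$. Call $(j,k)$ a \emph{matched pair} if
$j\in S_{k-1}$ and $\angle(y_j,y_k)\le\bar\alpha$. Then conclusion (a) of
Theorem~\ref{thm:SIP} holds. So does conclusion (b), with strong
semismoothness of $f$ at $\bar x$ in place of the SOSH property.
\end{thm}

\begin{proof}
Translate so that $\bar x=0$. No iterate lies in $K$, so $f(x_i)>f(0)$ and
$y_i\ne0$ for all $i$. Choose $0<\eta<\min(1,\gamma)$ such that
\[
\sigma:=\frac{(\gamma-\eta)(1-\eta)}{L+\eta}-\sin\bar\alpha>0.
\]
By (F1), all subgradients at points near $0$ have norm in
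$[\gamma-\eta,L+\eta]$.

Take a matched pair $(j,k)$ with $k$, and hence $j$, large. The point
$z:=P_K(x_k)$ has $f(z)=0$ and $\|z\|\le\|x_k\|$. It does not minimize $f$,
because $0$ does not. By (F2), $x_k-z$ is a positive multiple of some
$y\in\partial f(z)$. Two subgradient inequalities and Lemma~\ref{lem:dist}
give
\[
\ip{y_k}{x_k}\ge f(x_k)\ge\ip{y}{x_k-z}=\|y\|\,d(x_k,K)
\ge(\gamma-\eta)(1-\eta)\|x_k\|.
\]
So $v:=y_k/\|y_k\|$ satisfies
$\ip{v}{x_k}\ge(\sigma+\sin\bar\alpha)\|x_k\|$. Write
$H_j=\{x:\ip{u}{x}\le b\}$ with $u:=y_j/\|y_j\|$. This halfspace contains
$0$ and $x_k$, so \eqref{eq:tilt} gives
\[
\sigma\|x_k\|\le b=\frac{\ip{y_j}{x_j}-f(x_j)}{\|y_j\|}.
\]
The denominator is at least $\gamma-\eta$. Since
$f(x_j)\ge\ip{\bar y}{x_j}$ for every $\bar y\in\partial f(0)$, the numerator
is at most $d(y_j,\partial f(0))\|x_j\|$, which is $o(\|x_j\|)$ by (F1). Under
strong semismoothness, the numerator is $O(\|x_j\|^2)$ by definition. This
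proves the right inequalities in \eqref{eq:a} and \eqref{eq:b}. The left ones
again hold by Fej\'er monotonicity.
\end{proof}

\begin{rem}
(An index in the original statement) In \cite[Theorem 4.4]{Pan14}, the
condition $j\in S_{k-1}$ is printed as $j\in S_k$. The proof there uses
$x_k\in H_j$, which is what $j\in S_{k-1}$ provides, and the correction is
necessary. Take $f(s,t)=\max(2s-t,2t-s)$, an example from the same paper, with
$x_0=(2,1)$ and exact projections. Let $S_0=\{0\}$, $S_1=\{1\}$, and
$S_k=\{k-2,k\}$ for $k\ge2$. Then $y_k=y_{k-2}$ and $H_k=H_{k-2}$, but
$x_k=\frac{16}{25}x_{k-2}$ for all $k\ge2$.
\end{rem}

\section{Conclusion}

Both theorems come down to the estimate $\sigma\|x_k-\bar x\|\le b$, where $b$
is the distance from $\bar x$ to the boundary of a stored halfspace whose
normal matches the new one. Convexity makes $b$ of order
$o(\|x_j-\bar x\|)$, and the second order hypotheses make it of order
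$O(\|x_j-\bar x\|^2)$. The algorithm enters only through two properties: its
iterates are Fej\'er monotone, and they lie in the stored halfspaces.

\end{document}
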